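# Learning Two Layer Rectified Networks from Their Zeros Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A rectified neuron outputs zero on one side of a hyperplane. Bakshi, Jayaram and Woodruff used these zeros to recover a network $\mathbf U^*f(\mathbf V^*\mathbf X)$ exactly from Gaussian inputs, after first approximating it by methods that rely on the values of $f$. We ask whether the zeros suffice by themselves. We observe $\mathbf X\in\mathbb R^{d\times n}$ and $\mathbf A=\mathbf U^*\mathbf H$, where $\mathbf U^*$ has full column rank $k$ and $\mathbf H$ has the sparsity pattern of a rectified layer. The non-zero entries of $\mathbf H$ are chosen by an adversary who sees the whole sample.

We show that the zeros do suffice, at quasi-polynomial cost. If the non-zero entries are in general position, we recover $\mathbf U^*$ and $\mathbf H$ exactly. Without biases this takes time $(dk\,\kappa(\mathbf V^*))^{O(\log k)}$, regardless of the signs and magnitudes of the entries and the conditioning of $\mathbf U^*$. The algorithm also handles overcomplete $\mathbf V^*$ and biases. For $d=k$ and biases of size $O(\sqrt{\log k})$, we prove a statistical query lower bound of $k^{\Omega(\log k)}$, on instances that our algorithm solves in time $k^{O(\log k)}$.

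## 1 Introduction

Provable algorithms for learning neural networks usually depend on the shape of the activation function. Bakshi, Jayaram and Woodruff [BJW19] proposed a more combinatorial approach. They considered labels $\mathbf A=\mathbf U^*f(\mathbf V^*\mathbf X)$, where $\mathbf X$ is Gaussian and $f$ is *rectified*, meaning that $f(t)=0$ exactly when $t\le0$. They showed that each row of $f(\mathbf V^*\mathbf X)$ is determined, within the row span of $\mathbf A$, by its zeros. Once the zeros are located, linear algebra gives the network exactly.

To locate the zeros, however, they use independent component analysis or tensor decomposition. Both need the value of each unit to be a well-behaved function of that unit's own pre-activation. This fails for gated linear units and for threshold-routed mixtures of experts. There a hyperplane decides whether a unit fires, and a separate function of the whole input decides its value. This suggests a question: *can a network be recovered when nothing is assumed about the values of its active units?*

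Formally, let $\mathbf X\in\mathbb R^{d\times n}$ have i.i.d. $\mathcal N(0,\mathbb I)$ columns $x_j$, and let $\mathbf U^*\in\mathbb R^{m\times k}$ have rank $k\ge2$. Unit $i$ has a *gate* $(v_i,b_i)$, where the unit vector $v_i$ is the $i$-th row of $\mathbf V^*$. We are given $\mathbf X$ and

$$\mathbf A=\mathbf U^*\mathbf H,\qquad\text{where}\qquad \mathbf H_{i,j}\ne0\iff\langle v_i,x_j\rangle>b_i. \tag{1}$$

The non-zero entries may have any signs and magnitudes, and may depend on all of $\mathbf X$.

Exact recovery uses two non-degeneracy conditions. The gates are *$\theta$-separated* if, for all $i\ne l$, a Gaussian input closes gate $i$ and opens gate $l$ with probability at least $\theta$. The matrix $\mathbf H$ is *generic* if every square submatrix whose support contains a perfect matching is non-singular. Genericity excludes only a measure zero set of values, and we need no quantitative version of it.

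### 1.1 Our Contributions

Throughout, $C$ denotes a sufficiently large absolute constant. We make no attempt to optimize constants.

**Finding Gates.** Our first result assumes only that the row span of $\mathbf A$ contains one vector supported on a halfspace.

**Theorem 1.** *Let $B\ge0$, $\eta\in(0,1)$, $D=\lceil B^2+2\ln k+3\rceil$ and $n\ge(dD/\eta)^{CD}$. There is a randomized $\mathrm{poly}(n,m)$ time algorithm for which the following holds with probability $0.99$ over $\mathbf X$. Let $\mathbf A\in\mathbb R^{m\times n}$ be any matrix of rank $k$. Let $v$ be any unit vector and $b\in[-B,B]$ any number such that some vector in the row span of $\mathbf A$ has support $\{j:\langle v,x_j\rangle>b\}$. Then, with probability at least $1/n$, the algorithm outputs $(u,\hat b)$ with $\|u-v\|\le\eta$ and $|\hat b-b|\le\eta$.*

Thus $n^2$ runs produce a list that contains such a pair except with probability $e^{-n}$. For example, suppose a response is an exact linear function of $k$ arbitrary features precisely on an unknown halfspace of inputs. Stacking the features and the response into $\mathbf A$, we can list-decode that halfspace.

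**Exact Recovery.** Our main theorem answers the question above.

**Theorem 2.** *Suppose the gates are $\theta$-separated, $|b_i|\le B$ for all $i$, and $n\ge(dk/\theta)^{C(\log k+B^2)}$. There is a randomized $\mathrm{poly}(n,m)$ time algorithm, given $\theta$ and $B$, for which the following holds with probability $0.99$ over $\mathbf X$. For every generic $\mathbf H$ satisfying (1), with probability $0.99$ it outputs $\mathbf U^*$ and $\mathbf H$ exactly, up to permuting and rescaling the units. For each gate, it also outputs a halfspace that differs from it on a set of Gaussian measure at most $\theta$.*

One may decrease $\theta$ to obtain any desired accuracy for the gates. No rank assumption on $\mathbf V^*$ is needed.

If $\mathbf V^*$ does have rank $k$ and all $b_i=0$, then we may take $\theta=1/(5\kappa(\mathbf V^*))$, where $\kappa$ is the condition number. Indeed, the probability in question is $\angle(v_i,v_l)/2\pi$, and $\angle(v_i,v_l)\ge\|v_i-v_l\|\ge\sqrt2/\kappa(\mathbf V^*)$.

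**Lower Bounds.** Theorem 2 is slower than the algorithms of [BJW19], but applies to a far larger class of networks. Once biases are allowed, we show that this cost cannot be avoided in the statistical query model.

**Theorem 3.** *For all large $k$ there is a random instance of (1) with $d=m=k$ and the following properties. The matrix $\mathbf U^*=(\mathbf V^*)^T$ is orthogonal, $B=O(\sqrt{\log k})$, and $\theta=k^{-O(1)}$. The labeled examples are i.i.d., and $\mathbf H$ is non-negative and almost surely generic. Any algorithm making at most $k^{(\ln k)/12}$ statistical queries of tolerance $k^{-(\ln k)/12}$ has probability $o(1)$ of outputting a unit vector $u$ with $\max_i|\langle u,v_i\rangle|\ge1/10$.*

Theorem 2 solves these instances in time $k^{O(\log k)}$, and polynomially many samples determine them (Remark 2). With ReLU values, biases of this size can be handled in polynomial time [ATV21]. So the super-polynomial cost comes from giving up the values. We leave open whether polynomial time is possible when all $b_i=0$.

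### 1.2 Related Work

**Learning Two Layer Networks.** Polynomial time algorithms for non-degenerate networks appear in [JSA15, BJW19, GKLW19, ATV21]. Recent work learns positive combinations of ReLUs in fully polynomial time [DDWZ26]. In all of these, the value of a unit is a function of its pre-activation. For the model (1) we know of no earlier method beyond exhaustive search, which takes time exponential in $k$ or $d$. Our final step follows [BJW19], and Lemma 5 is a deterministic version of their uniqueness lemma.

**Sparsity and Subspace Recovery.** Spielman, Wang and Wright [SWW12] find sparse vectors in a row span when the coefficients are random and much sparser than ours. Geometrically, each unit gives a hyperplane containing a fraction of the labels, namely one half when $b_i=0$. Hardt and Moitra [HM13] find a hyperplane containing more than a $1-1/k$ fraction of the points, and give evidence that their inlier threshold cannot be improved in general. List-decodable subspace recovery [BK21] allows small fractions, but makes distributional assumptions on the inliers. Our labels are adversarial both on and off the hyperplane, and we use $\mathbf X$ instead.

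**Conditional Regression and One-Sided Noise.** Juba [Jub17] searches for a $k$-DNF condition under which a sparse linear rule holds. Huang and Juba [HJ25] treat halfspace conditions by going through a list of sparse classifiers. Our linear rule is dense.

The closest techniques are those for learning Gaussian halfspaces with Massart or one-sided noise [DKKTZ22, DRZ24]; see [DIKM26] for multi-index models. We borrow their outer loop: obtain a correlated direction from Hermite tensors, condition on a slab, and make a random update. In those problems the label is observed, whereas for us it is an unknown member of a $k$-dimensional space. Moreover, the bound of [DRZ24] is exponential in $k$ when its accuracy and bias parameters are both $1/\mathrm{poly}(k)$.

### 1.3 Our Techniques

**Removing the Scale.** Zeros are unaffected by rescaling a label or by changing basis. We use this freedom to split the labels into pieces in radial isotropic position, as in [DKT21]. The square of a hidden unit then becomes a function $\Phi$ with values in $[0,1]$ and non-negligible mean, which vanishes on a halfspace. It is an unknown combination of $k^2$ known functions.

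**Using High Degree on Purpose.** Guessing one of these functions loses a factor of $k$ in correlation. At constant degree this loss is ruinous. At degree $r\ge\log k$ it is only a constant per tensor mode, and a random contraction still finds a direction with *constant* correlation to the gate. Random contractions are a standard rounding tool [BKS15], and large degree has been used for amplification in [DK20, DDWZ26].

What must be shown is that the adversary cannot remove the signal from these degrees. We prove that such a $\Phi$ has a Hermite coefficient of size $e^{-O(D)}$ at some degree between $D$ and $O(D)$. Its damped Laplace transform decays like a Gaussian, which no polynomial of degree less than $D$ can imitate.

**Hiding the Zeros.** For the lower bound we use moment matching [DKS17], which has been applied to singular distributions in [DKRS23] and to biased halfspaces in [DRZ24]. We construct a gated unit whose value and pre-activation look like independent Gaussians up to degree $\log k$. We then hide all $k$ units behind one rotation.

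### 1.4 Roadmap

Section 2 gives the algorithm for finding a gate and proves Theorem 1. Section 3 converts approximate gates into an exact factorization and proves Theorem 2. Section 4 proves Theorem 3.

### 1.5 Preliminaries

As in [BJW19], we work in the real RAM model. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\gamma$ for the standard Gaussian measure, and $g$ for a sample from it. We write $\operatorname{avg}_j$ for the average over a list.

Let $h_r$ be the orthonormal Hermite polynomials. They satisfy

$$e^{-st-s^2/2}=\sum_r\frac{(-s)^rh_r(t)}{\sqrt{r!}},\qquad \sqrt{r!}\,h_r(t)=\mathbb E(t+\mathrm ig)^r.$$

The three-term recurrence gives $|h_r(t)|\le(1+|t|)^r$. Also $|h_r(t)|\le e^{t^2/4}$ [Ind61]. The Hermite tensor $\mathcal H_r(z)$ is the symmetric tensor with $\langle\mathcal H_r(z),v^{\otimes r}\rangle=h_r(\langle v,z\rangle)$ for all unit $v$. For symmetric $\mathbf T$ we have $\mathbb E\langle\mathcal H_r(g),\mathbf T\rangle^2=\|\mathbf T\|^2$.

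Given $N$ non-zero vectors in $\mathbb R^k$, Theorem 1.5 of [DTK23] finds, in randomized strongly polynomial time, either a $\frac12$-approximate Forster transform or a proper subspace $\mathcal E$ containing more than $N\dim(\mathcal E)/k$ of them. Recursing inside the subspace gives the following.

**Proposition 1 ([DTK23]).** *Given $N$ non-zero vectors in $\mathbb R^k$, one can find with high probability, in $\mathrm{poly}(N,k)$ operations, a subspace $\mathcal E$ containing at least $N/k$ of them and an invertible map $\mathbf L:\mathcal E\to\mathcal E$ with the following property. Over the given vectors $a\in\mathcal E$, the unit vectors $\mathbf La/\|\mathbf La\|$ have second moment matrix at least $\mathbb I_{\mathcal E}/(2k)$.*

## 2 A Quasi-Polynomial Time Algorithm for Finding a Gate

Let $D$ be as in Theorem 1, and set $M=10^4D$ and $R=2\sqrt{d\ln(nd)}$. For any constant $c$, once $C$ is large enough,

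$$n\ge(dD)^{CD}\quad\Longrightarrow\quad(d\ln n)^{cD}\le n. \tag{2}$$

To see this, write $\ln n=yD$. The claim becomes $c\ln(dDy)\le y$, where $y\ge C\ln(dD)$.

Call a list of points $z_j$ in a Euclidean space *regular* if $\operatorname{avg}_jq(z_j)^2\le4\,\mathbb Eq(g)^2$ for every polynomial $q$ of degree at most $M$. The next lemma is our only use of the randomness of $\mathbf X$. Its conclusions hold uniformly, which is why the labels may depend on the entire sample.

**Lemma 1.** *If $n\ge(dD)^{CD}$, then with probability $0.99$ all of the following hold.*

1. *$\|x_j\|\le R$ for all $j$.*
2. *If $K$ is defined by at most three polynomial inequalities of degree at most $2M$, then the fraction of samples in $K$ is within $n^{-1/3}$ of $\gamma(K)$.*
3. *The samples are regular. For every unit $u$ and every slab $\{x:\langle u,x\rangle\in I\}$ of measure at least $n^{-1/10}$, the projections onto $u^\perp$ of the samples in the slab are regular.*

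*Proof.* Part 1 is a union bound over the entries of $\mathbf X$. The sets in part 2 have VC dimension $O((d+1)^{2M})\le n^{1/4}$, so part 2 follows from the VC theorem.

For part 3, let the slab have measure $p$, and let $q$ be a polynomial on $u^\perp$ with $\mathbb Eq^2=1$. Regard $q$ as a polynomial on $\mathbb R^d$. Expanding in the Hermite basis and using (2),

$$q(x_j)^2\le(d+1)^M(1+R)^{2M}\le n^{1/10}.$$

Apply part 2 to the intersection of the slab with $\{q^2>y\}$, and integrate over $0\le y\le n^{1/10}$. Under $\gamma$, the value of $q$ is independent of the slab. Hence the sum of $q(x_j)^2$ over the slab is at most $n(p+n^{1/10-1/3})\le2np$. The slab contains at least $np/2$ samples, so they are regular. The same argument with $p=1$ applies to the whole sample. ∎

### 2.1 Finding a Correlated Direction

We first show that vanishing on a half-line forces a large Hermite coefficient of high degree.

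**Lemma 2.** *Let $t_j\in\mathbb R$ and $\Phi_j\in[0,1]$, with $\Phi_j=0$ whenever $t_j<-\sqrt D$. Suppose that $\operatorname{avg}_j\Phi_j\ge e^{-2D}$ and $\operatorname{avg}_jt_j^M\le4M^{M/2}$. Then $\widehat\Phi_r=\operatorname{avg}_j\Phi_jh_r(t_j)$ satisfies $|\widehat\Phi_r|\ge e^{-60D}$ for some $D\le r<M$.*

*Proof.* Let $F(s)=\operatorname{avg}_j\Phi_je^{-st_j-s^2/2}$. For $s\in[5\sqrt D,10\sqrt D]$, the support condition gives

$$0\le F(s)\le e^{s\sqrt D-s^2/2}\le e^{-7.5D}. \tag{3}$$

We next truncate the Taylor series of $F$. The $M$-th derivative of $e^{-st-s^2/2}$ in $s$ is $\sqrt{M!}\,h_M(t+s)e^{-st-s^2/2}$. For $t\ge-\sqrt D$ and $0\le s\le10\sqrt D$, the exponential is at most $e^{D/2}$, and

$$\sqrt{M!}\,|h_M(t+s)|\le\mathbb E(|t|+s+|g|)^M\le3^{M-1}\big(t^M+2M^{M/2}\big).$$

Thus $|F^{(M)}|\le2e^{D/2}3^MM^{M/2}$ on $[0,10\sqrt D]$. Since $M!\ge(M/e)^M$, on this interval we have

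$$\Big|F(s)-\sum_{r<M}\frac{(-s)^r\widehat\Phi_r}{\sqrt{r!}}\Big|\le2e^{D/2}\Big(\frac{3e}{10}\Big)^M\le e^{-8D}. \tag{4}$$

Finally, we cancel the degrees $1,\dots,D-1$. For $0\le l<D$, let

$$s_l=5\sqrt D\,(1+l/D),\qquad \beta_l=\prod_{0\le i<D,\ i\ne l}\frac{D+i}{i-l}.$$

By Lagrange interpolation, $\sum_l\beta_lp(s_l)=p(0)$ whenever $\deg p<D$. Moreover,

$$\sum_l|\beta_l|\le\sum_l\frac{(2D)^{D-1}}{l!\,(D-1-l)!}=\frac{(4D)^{D-1}}{(D-1)!}\le e^{3D}.$$

Summing (4) against $\beta_l$ and using (3),

$$\Big|\sum_{D\le r<M}\widehat\Phi_r\sum_l\frac{\beta_l(-s_l)^r}{\sqrt{r!}}\Big|\ge\widehat\Phi_0-e^{-4.5D}-e^{-5D}\ge\tfrac12e^{-2D}.$$

Each inner sum has absolute value at most $e^{53D}$, because $s^r/\sqrt{r!}\le e^{s^2/2}$. So some $|\widehat\Phi_r|$ is at least $e^{-55D}/(2M)\ge e^{-60D}$. ∎

A correlation that is exponentially small in the order of a tensor can be rounded to a constant correlation.

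**Lemma 3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\mathbf T$ be a symmetric tensor of order $r\ge2$, with $\|\mathbf T\|\le2$ and $|\langle\mathbf T,v^{\otimes r}\rangle|\ge e^{-61r}$ for some unit $v$. Let $z=\mathbf T(g_1,\dots,g_{r-1},\cdot)$ for independent standard Gaussian vectors $g_i$. Then $\langle z,v\rangle>c_0\|z\|$ with probability at least $e^{-O(r)}$.*

*Proof.* Set $\omega=e^{123}$. For $S\subseteq[r]$, project the modes of $\mathbf T$ in $S$ onto $v^\perp$ and the other modes onto $v$. Let $N_S$ be the squared norm of the result. Put $W=\sum_S\omega^{-2|S|}N_S$, and consider the distribution $\pi(S)=\omega^{-2|S|}N_S/W$. Since $W\ge N_\emptyset\ge e^{-122r}$, Jensen's inequality gives

$$\omega^{2\mathbb E_\pi|S|}\le\mathbb E_\pi\omega^{2|S|}=\|\mathbf T\|^2/W\le\omega^r.$$

By the symmetry of $\mathbf T$, it follows that $\pi(r\in S)\le1/2$.

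Let $P$ be the law of the $g_i$. Let $Q$ be their law after the component of each along $v$ is multiplied by $\omega$. Write $z^\perp$ for the component of $z$ orthogonal to $v$. Then

$$\sigma^2:=\mathbb E_Q\langle z,v\rangle^2=\omega^{2r-2}W\pi(r\notin S),\qquad \mathbb E_Q\|z^\perp\|^2=\omega^{2r}W\pi(r\in S)\le\omega^2\sigma^2.$$

Hence $Y=2\langle z,v\rangle^2-\|z^\perp\|^2/\omega^2$ has $\mathbb E_QY\ge\sigma^2>0$. Gaussian hypercontractivity gives $\mathbb E_Q\langle z,v\rangle^4\le9^{r-1}\sigma^4$. As $Y\le2\langle z,v\rangle^2$, Cauchy–Schwarz yields $Q(Y>0)\ge9^{-r}$.

To return to $P$, take $p=1+\omega^{-2}$. A Gaussian integral gives $\mathbb E_P(dQ/dP)^p=\omega^{(2-p)(r-1)}\le\omega^r$. By Hölder's inequality,

$$P(Y>0)\ge(9\omega)^{-r(\omega^2+1)}.$$

When $Y>0$ we have $|\langle z,v\rangle|>c_0\|z\|$, where $c_0=(1+2\omega^2)^{-1/2}$. Since $z$ and $-z$ have the same law, the sign is positive half of the time. ∎

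> **Algorithm 1: WeakGate**
>
> **Input:** Points $z_1,\dots,z_N$ and labels $a_1,\dots,a_N\in\mathbb R^k$.
>
> 1. Discard the zero labels. While at least $e^{-D}N$ labels remain, apply Proposition 1 to them, and remove those in $\mathcal E$ as a *piece*.
> 2. Choose a uniformly random piece, with its map $\mathbf L$. Set $\tilde a_j=\mathbf La_j/\|\mathbf La_j\|$ on this piece, and $\tilde a_j=0$ for all other $j\in[N]$.
> 3. Choose $p,q\in[k]$ and $r\in\{D,\dots,M-1\}$ uniformly. Form $\mathbf T=\frac1N\sum_j\tilde a_{j,p}\tilde a_{j,q}\mathcal H_r(z_j)$.
>
> **Output:** $\mathbf T(g_1,\dots,g_{r-1},\cdot)$, normalized. If any step is undefined, output an arbitrary unit vector.

**Lemma 4.** *Let the $z_j$ be regular and let $v$ be a unit vector. Suppose some $w\in\mathbb R^k$ has $\langle w,a_j\rangle=0$ whenever $\langle v,z_j\rangle<-\sqrt D$, and $\langle w,a_j\rangle\ne0$ for at least $e^{-D}N$ indices. Then with probability at least $e^{-O(D)}$, WeakGate outputs $u$ with $\langle u,v\rangle\ge c_0$.*

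*Proof.* By amplification, all calls to Proposition 1 succeed with probability at least $1/2$. Each piece then has at least $e^{-D}N/k$ labels, so there are at most $ke^D$ pieces. Fewer than $e^{-D}N$ non-zero labels are left over. Hence some piece contains a label with $\langle w,a_j\rangle\ne0$. Suppose this piece is chosen.

On its subspace $\mathcal E$, the functional $\langle w,a\rangle$ is a non-zero multiple of $\langle\tilde w,\mathbf La\rangle$ for some unit $\tilde w\in\mathcal E$. Set $\Phi_j=\langle\tilde w,\tilde a_j\rangle^2$ and $t_j=\langle v,z_j\rangle$. By Proposition 1,

$$\operatorname{avg}_j\Phi_j\ge e^{-D}/(2k^2)\ge e^{-2D}.$$

Regularity, applied to $\langle v,z\rangle^{M/2}$, gives the moment condition of Lemma 2. Thus $|\widehat\Phi_r|\ge e^{-60D}$ for some $D\le r<M$. Since $\sum_{p,q}|\tilde w_p\tilde w_q|\le k\le e^D$, some choice of $p,q$ gives

$$|\langle\mathbf T,v^{\otimes r}\rangle|\ge e^{-61D}\ge e^{-61r}.$$

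By regularity and Cauchy–Schwarz,

$$\|\mathbf T\|^2\le\operatorname{avg}_j|\langle\mathcal H_r(z_j),\mathbf T\rangle|\le2\|\mathbf T\|.$$

So $\|\mathbf T\|\le2$ and Lemma 3 applies. The required piece and triple $(p,q,r)$ are chosen with probability at least $1/(k^3e^DM)=e^{-O(D)}$. ∎

### 2.2 Refining the Direction

The adversary may place nearly all of the weight $\Phi$ far from the boundary of the gate. We therefore restrict to a slab around our current estimate of the boundary, and rescale the labels again. Let $\lambda=\sqrt{1-3c_0^2/4}\in[1/2,1)$.

> **Algorithm 2: FindGate**
>
> **Input:** $\mathbf X,\mathbf A,B,\eta$.
>
> 1. Replace $\mathbf A$ by $k$ linearly independent rows. Choose $\hat b$ uniformly from $\eta\mathbb Z\cap[-B-1,B+1]$.
> 2. Let $u$ be the output of WeakGate on all the samples. Set $\tau=1/c_0$.
> 3. While $\tau>\eta$: perform (a)–(c) with probability $1/2$, and in either case then replace $\tau$ by $\lambda\tau$.
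>    - (a) Choose $c$ uniformly among the points of $\hat b+\frac\tau2\mathbb Z$ within $(B+2)\tau$ of $\hat b$.
>    - (b) Run WeakGate on the samples with $|\langle u,x_j\rangle-c|\le\tau/4$, projected onto $u^\perp$. Call its output $u'$.
>    - (c) Replace $u$ by the normalization of $u+\frac{c_0\tau}2u'$.
>
> **Output:** $(u,\hat b)$.

**Proof of Theorem 1.** Assume the conclusions of Lemma 1. With probability $\Omega(\eta/(B+1))$ we have $|\hat b-b|\le\eta$; assume this as well. We maintain the invariant that $\langle u,v\rangle>0$ and $t:=\tan\angle(u,v)\le\tau$.

The gate is open on at least a fraction $\Pr[g>B]-n^{-1/3}\ge e^{-B^2-2}-n^{-1/3}\ge e^{-D}$ of the samples. Also $b\ge-\sqrt D$. By Lemma 4, step 2 establishes the invariant with probability $e^{-O(D)}$.

Consider one round of step 3. If $t\le\lambda\tau$, then skipping (a)–(c) preserves the invariant. Otherwise $\tau/2\le t\le\tau$. Write $v=\rho(u+tv')$, where $v'\perp u$ is a unit vector and $\rho=(1+t^2)^{-1/2}$. The gate is open exactly when

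$$\langle u,x\rangle+t\langle v',x\rangle>b/\rho.$$

We have $|b/\rho-\hat b|\le Bt+\eta\le(B+1)\tau$. So with probability at least $1/(4B+9)$, step (a) chooses $c$ within $\tau/4$ of $b/\rho$. On the resulting slab, $|\langle u,x\rangle-b/\rho|\le t$. There the gate is closed if $\langle v',x\rangle<-1$, and open if $\langle v',x\rangle>1$.

The slab has width at least $\eta/2$, and $|\langle u,x\rangle|=O(B+1)$ on it. Its measure is therefore at least $\eta e^{-O(D)}\ge n^{-1/10}$. By Lemma 1, its projected samples are regular, and at least a tenth of them have $\langle v',x\rangle>1$. Lemma 4 now gives $\langle u',v'\rangle\ge c_0$ with probability $e^{-O(D)}$.

In that case, the step size $\delta=c_0\tau/2$ lies in $[c_0t/2,c_0t]$, so

$$\|tv'-\delta u'\|^2\le t^2(1-c_0^2)+(c_0t-\delta)^2\le\lambda^2t^2.$$

Thus $v$ is within $\lambda\rho t=\lambda\sin\angle(u,v)$ of the line through $u+\delta u'$. The new angle is acute and its sine has shrunk by a factor $\lambda$. Its cosine has not decreased, so its tangent is at most $\lambda t$. The invariant is preserved.

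There are $O(\log(2/\eta))$ rounds, and at the end $\|u-v\|\le t\le\eta$. The total success probability is at least $(\eta/2)^{O(D)}\ge1/n$. Every tensor has at most $d^M\le n$ entries, so the running time is $\mathrm{poly}(n,m)$. ∎

## 3 An Exact Algorithm for Recovering the Network

The list produced by FindGate may contain many false gates. We remove them using sparsity patterns. Let $c\in\mathbb R^k$ be a non-zero row vector with support $S$. Call $j$ an *accidental zero* of $c\mathbf H$ if $(c\mathbf H)_j=0$ but $\mathbf H_{S,j}\ne0$.

**Lemma 5.** *If $\mathbf H$ is generic, then $c\mathbf H$ has fewer than $|S|$ accidental zeros.*

*Proof.* Suppose there are $|S|$ of them. These columns and the rows $S$ form a singular submatrix, so its support has no perfect matching. By Hall's theorem, there is a minimal set $J$ of these columns whose set of neighbors $\Gamma\subseteq S$ satisfies $|\Gamma|<|J|$. The columns are non-zero on $S$, so $\Gamma\ne\emptyset$.

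Delete one column from $J$ to obtain $J'$. By minimality, $J'$ can be matched into $\Gamma$. Hence $|\Gamma|=|J'|$, and $\mathbf H_{\Gamma,J'}$ is non-singular. But $c_\Gamma\mathbf H_{\Gamma,J'}=0$ and $c_\Gamma\ne0$, a contradiction. ∎

Write $Z(y)$ for the zero set of a vector $y$. Say that $y'$ *beats* $y$ if

$$|Z(y)\setminus Z(y')|<k\le|Z(y')\setminus Z(y)|.$$

> **Algorithm 3: ExactGatedNet**
>
> **Input:** $\mathbf X,\mathbf A,B,\theta$.
>
> 1. Run FindGate $n^2$ times with $\eta=\theta/(4(1+R))$.
> 2. For each output $(u,\hat b)$, let $J=\{j:\langle u,x_j\rangle\le\hat b-\theta/4\}$. If the vectors in the row span of $\mathbf A$ that vanish on $J$ form a line, record a generator as a *candidate*. Keep one candidate per line.
> 3. Let the rows of $\widehat{\mathbf H}$ be the candidates that no candidate beats. Solve $\mathbf A=\mathbf U\widehat{\mathbf H}$ for $\mathbf U$.
> 4. For each row of $\widehat{\mathbf H}$, select the halfspace from step 1 that disagrees with its support on the fewest samples.
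>
> **Output:** $\mathbf U$, $\widehat{\mathbf H}$, and the selected halfspaces.

**Proof of Theorem 2.** Separation implies $\theta\le\Pr[g>|b_i|]\le e^{-b_i^2/2}$, so we may assume $B^2\le2\ln(1/\theta)$. Then $D=O(\log k+B^2)=O(\log(k/\theta))$. By (2), the sample size is large enough for Theorem 1 with our choice of $\eta$. Assume the conclusions of Lemma 1. Except with probability $ke^{-n}$, step 1 finds an $\eta$-approximation to every gate.

*Every row is a candidate.* Let $(u,\hat b)$ approximate gate $i$. On every sample, $\langle u,x_j\rangle-\hat b$ and $\langle v_i,x_j\rangle-b_i$ differ by at most $\theta/4$. Therefore

$$\{j:\langle v_i,x_j\rangle\le b_i-\theta/2\}\subseteq J\subseteq Z(\mathbf H_{i,*}).$$

A slab of width $\theta/2$ has measure at most $\theta/5$. So each gate $l\ne i$ is open on at least $n(4\theta/5-n^{-1/3})\ge2k$ samples of $J$. We can thus match the rows $l\ne i$ to distinct columns of $J$. By genericity, the columns of $\mathbf H$ in $J$ have rank $k-1$.

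Likewise, all $k$ rows can be matched to distinct columns. So $\mathbf H$ has rank $k$, and it has the same row span as $\mathbf A$. The vectors of this span that vanish on $J$ are therefore exactly the multiples of $\mathbf H_{i,*}$.

*Exactly the rows survive.* Let $y=c\mathbf H$, with $c_l\ne0$ for some $l\ne i$. At least $2k$ samples close gate $i$ and open gate $l$. By Lemma 5, $y$ vanishes on fewer than $k$ of them. Hence $|Z(\mathbf H_{i,*})\setminus Z(y)|>k$, and $y$ does not beat $\mathbf H_{i,*}$. No vector beats a multiple of itself, so every row survives step 3.

If also $c_i\ne0$, then $Z(y)\setminus Z(\mathbf H_{i,*})$ consists of accidental zeros, and so $\mathbf H_{i,*}$ beats $y$. Thus every other candidate is removed. It follows that $\widehat{\mathbf H}$ equals $\mathbf H$ up to permutation and scaling, and the linear system returns the corresponding $\mathbf U^*$.

*The gates.* The approximation to gate $i$ errs only on samples with $|\langle v_i,x_j\rangle-b_i|\le\theta/4$. These form a fraction at most $\theta/5+n^{-1/3}$. By part 2 of Lemma 1, the halfspace selected in step 4 errs on a set of measure at most $\theta/5+3n^{-1/3}\le\theta$. ∎

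**Remark 1.** Some condition such as genericity is necessary. Take $\mathbf V^*=\mathbb I_k$, all $b_i=0$, and $n\ll2^{k/2}$. With high probability, every sample opens a gate in each half of $[k]$. The adversary can then make the values in the two halves have equal sums. Now $\mathbf H$ has rank less than $k$, and $\mathbf U^*$ is not determined.

On the other hand, genericity holds almost surely if the non-zero entries are independent and atomless given the pattern. It therefore holds after an arbitrarily small random perturbation of any values. It also holds in the model of [BJW19], even with a different unknown rectified activation at each unit, provided each is injective on $(0,\infty)$. This is because, for $\mathbf V^*$ of rank $k$, the law of $\mathbf V^*\mathbf X$ has the same null sets as an i.i.d. Gaussian matrix.

**Remark 2.** If running time is ignored, step 2 can try every set $J$ of $k-1$ samples. The recovery of $\mathbf U^*$ and $\mathbf H$ then needs only $2k$ separating samples for each ordered pair of gates. By a Chernoff bound, $n=O(k/\theta)$ samples suffice.

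## 4 Necessity of Quasi-Polynomial Statistical Query Complexity

A statistical query is a function $\psi$ from labeled examples to $[-1,1]$. The oracle may return any number within the tolerance of $\mathbb E\psi$. In this section $k$ is large, $\ell=\lceil\ln k\rceil$, and $B=5\sqrt\ell$.

### 4.1 A Gated Unit That Looks Gaussian

We construct a unit with pre-activation $t$, threshold $-B$, and value $z+B$.

**Lemma 6.** *There is a distribution $\mu$ on pairs $(t,z)$ such that $t\sim\mathcal N(0,1)$, and $z=-B$ when $t\le-B$. On $\{t>-B\}$, the distribution has a density and $z>-B$. Moreover, the signed measure $\nu=\mu-\gamma$ satisfies:*

1. *$\int p\,d\nu=0$ for every polynomial $p$ of degree at most $\ell$;*
2. *$\int d|\nu|\le k^{-2}$;*
3. *$\int e^{(t^2+z^2)/4}\,d|\nu|\le3$.*

*Proof.* We use the tail bound

$$\mathbb E\big[e^{ag^2}\mathbf 1_{g\ge B}\big]\le e^{-(1/2-a)B^2},\qquad 0\le a\le1/4.$$

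Let $\alpha=\Pr[g\le-B]$, and define a first approximation $\mu_0$ as follows. Draw a Gaussian $t$. If $t\le-B$, set $z=-B$. Otherwise let $z$ be an independent Gaussian conditioned on $z>-B$.

Then $\nu_0=\mu_0-\gamma$ has three parts: Gaussian measure on the ray $\{t\le-B,\ z=-B\}$, the measure $-\gamma$ on $\{\min(t,z)\le-B\}$, and $\frac\alpha{1-\alpha}\gamma$ elsewhere. Consequently

$$\int e^{(t^2+z^2)/32}\,d|\nu_0|=O(e^{-7B^2/16}). \tag{5}$$

Mehler's formula states that $\sum_r\rho^rh_r(t)^2=(1-\rho^2)^{-1/2}e^{\rho t^2/(1+\rho)}$. Taking $\rho=1/15$, every univariate $p$ of degree at most $\ell$ satisfies

$$p(t)^2\le2\cdot15^\ell e^{t^2/16}\,\mathbb Ep^2.$$

By the tail bound, at most half of $\mathbb Ep^2$ comes from $|t|\ge B$. So the orthonormal polynomials $P_0,\dots,P_\ell$ for the restriction of $\gamma$ to $(-B,B)$ satisfy $P_a(t)^2\le4\cdot15^\ell e^{t^2/16}$. Define

$$\xi_{ab}=\int P_a(t)P_b(z)\,d\nu_0,\qquad \varphi=\mathbf 1_{(-B,B)^2}\sum_{a,b\le\ell}\xi_{ab}P_a(t)P_b(z),\qquad \mu=\mu_0-\varphi\gamma.$$

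By (5), $|\varphi|=O(\ell^2\,225^\ell e^{-3B^2/8})\le k^{-3}$. Since $\mu_0\ge\gamma$ on $(-B,B)^2$, the measure $\mu$ is non-negative. The $t$-marginal of $\nu_0$ is zero, so $\xi_{a0}=0$. The remaining terms of $\varphi$ integrate to zero in $z$, so the $t$-marginal of $\mu$ is still Gaussian.

Orthonormality gives $\int P_a(t)P_b(z)\,d\nu=0$ for all $a,b\le\ell$, which proves part 1. For part 2, $\int d|\nu|\le5\alpha+k^{-3}\le k^{-2}$. For part 3, the ray contributes at most $e^{B^2/4}e^{-B^2/4}=1$. Off the ray we have $|\nu|\le\gamma$, which contributes at most $2$. ∎

### 4.2 Hiding the Units

Let $\mathbf O$ be a Haar random element of the group of $k\times k$ orthogonal matrices that fix the all-ones vector $\mathbf 1$. To generate an example, draw $(t_i,z_i)\sim\mu$ independently for $i\in[k]$. The input is $\mathbf Ot$, and the label is

$$\mathbf O(z+B\mathbf 1)=\mathbf Oz+B\mathbf 1.$$

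This is an instance of (1) with $\mathbf U^*=\mathbf O$, $v_i=\mathbf Oe_i$ and $b_i=-B$. Its gates are independent, so we may take $\theta=\alpha(1-\alpha)=k^{-O(1)}$. The matrix $\mathbf H$ is non-negative, and is almost surely generic by Remark 1. The shift $B\mathbf 1$ is known, so we regard queries as functions of $(\mathbf Ot,\mathbf Oz)$.

**Lemma 7.** *Let $S\subseteq[k]$ have size $s$, where $1\le s\le\ell$. Let $\sigma$ be the spectral norm of $\mathbf O_{S,S}$, and let $q=\lfloor k/8\rfloor$. Then $\mathbb E\sigma^{2j}\le e^{s^2}\big/\binom{q+j-1}{j}$ for all $j$.*

*Proof.* Let $\mathcal E$ be the projection of $\mathbb R^S$ onto $\mathbf 1^\perp$. Then $\mathbf O\mathcal E$ is a uniformly random $s$-dimensional subspace of $\mathbf 1^\perp$. Among the principal angles between these two subspaces, let $\sigma_0$ be the largest cosine and $\Lambda$ the product of the squared sines.

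A unit vector in $\mathbb R^S$ has a component of length at most $\sqrt{s/k}$ along $\mathbf 1$. Hence $\sigma\le s/k+(1-s/k)\sigma_0$. By convexity,

$$1-\sigma^2\ge(1-s/k)(1-\sigma_0^2)\ge(1-s/k)\Lambda.$$

Span $\mathbf O\mathcal E$ by Gaussian vectors. Then $\Lambda=\det\mathbf W_1/\det(\mathbf W_1+\mathbf W_2)$ for independent $s\times s$ Wishart matrices with $k-1-s$ and $s$ degrees of freedom. This is Wilks' statistic. It is distributed as a product of independent $\mathrm{Beta}(a_i,s/2)$ variables with $a_i=(k-s-i)/2$, for $i\in[s]$ [Mui82, Section 10.5].

Since $a_i\ge2q$, the $(-q)$-th moment of each factor is

$$\prod_{p=1}^q\Big(1+\frac{s/2}{a_i-p}\Big)\le e^{s/2}.$$

Therefore $\mathbb E(1-\sigma^2)^{-q}\le(1-s/k)^{-q}e^{s^2/2}\le e^{s^2}$. The lemma follows from the expansion $(1-\sigma^2)^{-q}=\sum_j\binom{q+j-1}{j}\sigma^{2j}$. ∎

**Lemma 8.** *For any fixed query $\psi$, the quantity $\Delta(\mathbf O)=\mathbb E\,\psi(\mathbf Ot,\mathbf Oz)-\int\psi\,d\gamma$ satisfies $\|\Delta\|_{L^2(\mathbf O)}\le k^{-\ell/6}$.*

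*Proof.* For $S\subseteq[k]$, let $\nu_S$ be the product of $\nu$ on the pairs in $S$ and $\gamma$ on the other pairs. Expanding $(\gamma+\nu)^{\otimes k}$ gives

$$\Delta=\sum_{S\ne\emptyset}\Delta_S,\qquad \Delta_S=\int\psi(\mathbf Ot,\mathbf Oz)\,d\nu_S.$$

By part 2 of Lemma 6, the sets of size greater than $\ell$ contribute at most $\sum_{s>\ell}k^sk^{-2s}\le k^{-\ell}$.

Now fix $S$ of size $s\le\ell$, and put $J=\ell s$. We claim that

$$\|\Delta_S\|_{L^2(\mathbf O)}\le k^{-J/5}\|\psi\|_{L^2(\gamma)}. \tag{6}$$

It suffices to prove (6) for polynomials $\psi$. Indeed, let $\bar\nu$ be the average over $\mathbf O$ of the rotated measure $|\nu_S|$. Both sides of (6) are continuous in $L^2(\gamma+\bar\nu)$. Polynomials are dense in this space, because part 3 of Lemma 6 gives finite exponential moments.

So write $\psi=\sum_j\langle\psi_j,\mathcal H_j\rangle$, and let $\mathbf N_j=\int\mathcal H_j\,d\nu_S$. In the orthonormal Hermite basis, the coefficients of $\mathbf N_j$ involve only the $2s$ coordinates indexed by $S$. Each is a product of $s$ integrals of the form $\int h_a(t)h_b(z)\,d\nu$. By part 1 of Lemma 6, $\mathbf N_j=0$ for $j\le J$. By part 3 and the bound $|h_a(t)|\le e^{t^2/4}$, each coefficient has absolute value at most $3^s$. There are at most $(j+1)^{2s}$ of them, so $\|\mathbf N_j\|\le(3(j+1))^s$.

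We have $\Delta_S=\sum_j\langle\psi_j,\mathbf Z_j\rangle$, where $\mathbf Z_j=(\mathbf O\oplus\mathbf O)^{\otimes j}\mathbf N_j$. Let $\mathbf Z_j'$ come from an independent copy $\mathbf O'$. By Cauchy–Schwarz, and since $\mathbf O^T\mathbf O'$ is again Haar distributed,

$$\mathbb E\langle\psi_j,\mathbf Z_j\rangle^2\le\|\psi_j\|^2\big(\mathbb E\langle\mathbf Z_j,\mathbf Z_j'\rangle^2\big)^{1/2}\le\|\psi_j\|^2\|\mathbf N_j\|^2\big(\mathbb E\sigma^{2j}\big)^{1/2}.$$

For $j>J$ we have $J\le\min(j,q-1)$, so

$$\binom{q+j-1}{j}\ge\binom{q+j-1}{J}\ge\Big(\frac{q+j-1}{J}\Big)^J.$$

Apply Lemma 7 and the triangle inequality, using $\|\psi_j\|\le\|\psi\|_{L^2(\gamma)}$ and substituting $i=q+j-1$. This gives

$$\|\Delta_S\|_{L^2(\mathbf O)}\le\|\psi\|_{L^2(\gamma)}\cdot3^se^{s^2/4}J^{J/4}\sum_{i\ge q}i^{\,s-J/4}\le k^{-J/4+o(J)}\|\psi\|_{L^2(\gamma)}.$$

The last estimate is uniform in $s$, because $s=J/\ell$ and $s^2\le J\le\ell^2$. This proves (6). Summing over $S$,

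$$\|\Delta\|_{L^2(\mathbf O)}\le k^{-\ell}+\sum_{s=1}^{\ell}k^{s-\ell s/5}\le k^{-\ell/6}.\qquad∎$$

**Proof of Theorem 3.** Let the oracle answer $\int\psi\,d\gamma$ whenever this is within $k^{-\ell/12}$ of the truth, and answer truthfully otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $\int\psi\,d\gamma$. The queries and the output $u$ of this run do not depend on $\mathbf O$.

By Lemma 8 and Markov's inequality, each of these queries receives a different answer with probability at most $k^{-\ell/6}$. There are at most $k^{\ell/12}$ queries, so the algorithm outputs $u$ with probability $1-o(1)$.

Finally, $v_i=\mathbf Oe_i$ is the sum of $\mathbf 1/k$ and a uniformly random point of a sphere of radius less than $1$ in $\mathbf 1^\perp$. Thus $\max_i|\langle u,v_i\rangle|\ge1/10$ has probability at most $ke^{-\Omega(k)}$. ∎

## References

[ATV21] P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.

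[BJW19] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT 2019. arXiv:1811.01885.

[BK21] A. Bakshi, P. Kothari. List-decodable subspace recovery: dimension independent error in polynomial time. SODA 2021.

[BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.

[DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

[DK20] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS 2020.

[DKKTZ22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. STOC 2022.

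[DKRS23] I. Diakonikolas, D. Kane, L. Ren, Y. Sun. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. NeurIPS 2023.

[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. NeurIPS 2021.

[DRZ24] I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238.

[DTK23] I. Diakonikolas, C. Tzamos, D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. STOC 2023. arXiv:2212.03008.

[GKLW19] R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR 2019. arXiv:1810.06793.

[HJ25] J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172.

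[HM13] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. COLT 2013.

[Ind61] J. Indritz. An inequality for Hermite polynomials. Proc. Amer. Math. Soc. 12, 1961.

[JSA15] M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473.

[Jub17] B. Juba. Conditional sparse linear regression. ITCS 2017. arXiv:1608.05152.

[Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[SWW12] D. Spielman, H. Wang, J. Wright. Exact recovery of sparsely-used dictionaries. COLT 2012.
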